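# The Price of Certified Distillation: Why a Robust Teacher May Have No Provably Robust Student

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial distillation tries to pass the robustness of a teacher network to a student. We determine how much of that robustness can be passed on with a guarantee. Randomized smoothing turns any teacher that is robust at $\ell_p$ radius $R$ in dimension $d$ into a student certified at radius about $R/d^{\kappa}$, where $\kappa=\max\{1/2,1/p\}$. We prove that no architecture, training method or efficient verifier improves this exponent. Assuming that one-way functions exist and $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, we construct linearly separable binary tasks on which a polynomial-size ReLU teacher has robust accuracy one at radius $R$, while every polynomial-size student has certified accuracy at most $1/2+o(1)$ at radius $R/d^{\kappa-\varepsilon}$. The student may be larger than the teacher, and unlimited computation may be spent on finding it and its certificates. From one-way functions alone, we also construct teachers that withstand every efficient white-box attack, on tasks that admit no robust student of polynomial size. The proofs place a Boolean formula in the data distribution, so that a small erasure destroys the label only if it encodes a satisfying assignment.

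## 1 Introduction

Small perturbations of an input can change the prediction of a neural network. The usual defense is adversarial training (Madry et al., 2018). Adversarial distillation reuses its result by training a student to imitate a robust teacher (Goldblum et al., 2020; Zi et al., 2021).

This transfer is unreliable. Lee and Chung (2026) trace its failures to *robustly unlearnable* samples, whose robust features the student cannot represent. They analyze the effect in a two-layer model and propose a score for choosing a teacher in advance. Their work raises a general question: *given a robust teacher, how much robustness can we be sure that a student inherits?*

Attacks cannot settle this question, since a model that survives one attack may fall to the next (Athalye et al., 2018). A guarantee requires a certificate. Certifying a given network is intractable in the worst case (Katz et al., 2017), but distillation is free to change the network. One may therefore hope that whenever a task has a small robust model, it also has a small model whose robustness is easy to prove. Certified training and Lipschitz architectures are attempts to find such models (Wong and Kolter, 2018; Anil et al., 2019).

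We show that these models need not exist, and we identify the exact exponent of the loss in radius. Our contributions are the following.

- First, we map each Boolean formula to a task and a teacher. If the formula is unsatisfiable, the teacher is robust at a large radius. If it is satisfiable, the task is robustly unlearnable for all polynomial-size students, even at a very small radius (Theorem 4.6).
- Second, we deduce that some robust teachers have no certifiably robust student, whichever efficient verifier is used. The gap matches the loss of randomized smoothing up to $d^{\varepsilon}$, for every $\ell_p$ norm (Theorem 4.7 and Proposition 4.8).
- Finally, we show that no efficient test of the teacher and the data can tell in general whether a robust student exists (Theorem 4.9).

## 2 Related Work

**Adversarial Distillation.** Zi et al. (2021) observed that stronger teachers do not always give stronger students. Lee and Chung (2026) explain this through gradient descent on a student whose weights are constrained to be orthogonal to one robust feature. We impose no architecture or optimizer, and we study the robustness that can be guaranteed.

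**Certified Robustness and Its Limits.** The hardness results of Katz et al. (2017) and Weng et al. (2018) concern a fixed network. Other barriers concern a fixed method: convex relaxations (Salman et al., 2019; Mao et al., 2026), interval analysis (Wang et al., 2022), norm-bounded layers (Zhang et al., 2022), or smoothing (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). With no limit on size, several certifiable architectures are universal approximators (Baader et al., 2020; Murari et al., 2026). To our knowledge, no earlier result rules out all efficient models and all efficient verifiers together on a task that has an efficient robust model.

**Cryptographic Hardness in Robust Learning.** Bubeck et al. (2019) and Degwekar et al. (2019) give tasks whose robust classifiers are hard to learn or to compute. In our setting the robust classifier is efficient and is given to the learner. Garg et al. (2020) construct classifiers that resist only efficient attackers. Closest to our work, Goldwasser et al. (2022) plant undetectable backdoors in a model and note that these obstruct its certification. Our vulnerability lies in the task, so replacing the model does not remove it. Głuch et al. (2024) use homomorphic encryption to obtain attacks that transfer across resource-bounded models. Their attacks are constrained by indistinguishability from the data, whereas ours are bounded in norm.

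**Origins of the Techniques.** We use Yao's secret sharing for monotone circuits (see Vinod et al., 2003), protected against errors by commitments as in Rogaway and Bellare (2007). Hirahara (2022) combined secret sharing with minimum monotone satisfying assignments to prove hardness of learning. Gaps for minimum-weight problems were obtained with dispersers by Umans (1999) and with perfect hashing by Marx (2013), and our monotone circuit draws on both ideas. The threshold $\sqrt d$ has the same geometric origin as in Goldreich and Goldwasser (2000).

## 3 Motivation

### 3.1 A Hard Teacher Is Not Enough

It is easy to make a robust teacher hard to certify. Attach a subnetwork that reads an assignment from the low-order bits of the input and flips the output if that assignment satisfies a formula $\varphi$. Proving robustness then requires refuting $\varphi$. However, a student can simply omit the subnetwork.

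### 3.2 From Hard Models to Hard Tasks

To constrain every student, the formula must be placed in the data. When $\varphi$ is satisfiable, a small perturbation should destroy the usable information about the label. When it is unsatisfiable, an efficient teacher should recover the label after any much larger perturbation. Random noise should not reveal which case holds, since that would decide satisfiability.

These requirements suggest dividing the label into shares, so that erasing a few shares hides it only when their locations spell out a satisfying assignment.

## 4 Theoretical Analysis

### 4.1 Problem Setup

Fix $p\in[1,\infty]$ and $\varepsilon\in(0,1/2)$, and put $\kappa=\max\{1/2,1/p\}$. The two radii of interest are
$$R_d=c\,d^{1/p},\qquad r_d=d^{1/p-\kappa+\varepsilon},$$
where $c>0$ is an absolute constant. For $p=\infty$ these are $c$ and $d^{-1/2+\varepsilon}$. For $p=2$ they are $c\sqrt d$ and $d^{\varepsilon}$. A quantity is *negligible* if it is eventually smaller than every inverse polynomial.

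**Definition 4.1 (Task).** A task $\mathcal D$ is a distribution of pairs $(x,y)\in\mathbb Q^d\times\{\pm1\}$, sampled by a circuit of size polynomial in $d$. In our tasks $y$ is uniform and $\|x\|_2=\sqrt d$.

**Definition 4.2 (Teacher and Student Models).** A teacher is a ReLU network $f$ with rational weights. It is robust at $(x,y)$ with radius $R$ if $yf(z)>0$ whenever $\|z-x\|_p\le R$.

A student of size $S$ is any program $g:\mathbb Q^d\to\{\pm1\}$, possibly randomized, that is described by $S$ bits and runs in time bounded by a fixed polynomial in $S$ and the input length. It is robust at $(x,y)$ with radius $r$ if
$$\Pr[g(z)=y]\ge 2/3\qquad\text{for all rational } z \text{ with }\|z-x\|_p\le r.$$
We write $\operatorname{Rob}_r(g)$ for the probability of this event over $(x,y)\sim\mathcal D$.

**Definition 4.3 (Verifier and Certified Accuracy).** A verifier for radius $r=r(d)$ is a family $V$ of polynomial-size circuits such that $V(g,x,y,\pi)=1$ implies that $g$ is robust at $(x,y)$ with radius $r$. The certified accuracy with certificates of length at most $S$ is
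$$\operatorname{Cert}_{V,S}(g)=\Pr_{(x,y)\sim\mathcal D}\big[\exists\pi:\ |\pi|\le S,\ V(g,x,y,\pi)=1\big].$$

**Assumption 4.4.**

- **(A1)** There is a one-way function secure against polynomial-size circuits.
- **(A2)** $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. This holds unless the polynomial hierarchy collapses (Yap, 1983).

**Remark 4.5.** A certificate may be a Lipschitz bound, a dual solution of a linear or semidefinite program, a branch-and-bound tree, or a formal mathematical proof. Only its length and the cost of checking it are restricted. Bounded-error randomized verifiers are covered, because their coins can be fixed after amplification. So are constant-round interactive proofs (Goldwasser and Sipser, 1986; Babai and Moran, 1988).

### 4.2 Main Theoretical Results

**Dichotomy of Robust Learnability.** A *formula of length $n$* means a Boolean circuit described by $n$ bits, regarded as a function on $\{0,1\}^n$. The construction uses public parameters that do not depend on the formula. A random choice is valid with probability at least $1-2^{1-n}$ (Lemma A.4), and we fix a valid choice for each $n$.

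**Theorem 4.6 (Dichotomy of Robust Learnability).** Assume (A1). A polynomial-time algorithm maps each formula $\varphi$ of sufficiently large length $n$ to a task $\mathcal D_\varphi$ and a teacher $f_\varphi$, in dimension $d=d(n)=n^{O(1/\varepsilon^2)}$. A fixed linear classifier is robust on every sample at every radius below $d^{1/p-\kappa}$. At larger radii there are two cases.

1. **Unsatisfiable formula.** For every sample $(x,y)$,
$$f_\varphi(z)=y\qquad\text{whenever }\|z-x\|_p\le R_d .$$

2. **Satisfiable formula.** Each satisfying assignment $w$ gives an efficiently computable linear map $A_w$ with $\|A_wx-x\|_p\le r_d$ on every sample. For every constant $a$ and all $n\ge n_0(a,\varepsilon)$, every student $g$ of size at most $d^a$ satisfies
$$\Pr[g(A_wx)=y]\le\tfrac12+d^{-a}\qquad\text{and}\qquad\operatorname{Rob}_{r_d}(g)\le\tfrac12+d^{-a}.$$

Moreover, from a sample $(x,y)$ and a rational $z$ with $\|z-x\|_p\le R_d$ and $f_\varphi(z)\ne y$, one can compute a satisfying assignment in polynomial time.

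**The Price of Certification.** By the dichotomy, evidence that any student is robust is evidence that $\varphi$ is unsatisfiable. This leads to our main result.

**Theorem 4.7 (Robust Teachers without Certifiable Students).** Assume (A1) and (A2). For every verifier $V$ for radius $r_d$ and every integer $a\ge1$, there are infinitely many formulas $\varphi$ such that:

1. the teacher $f_\varphi$ has robust accuracy one on $\mathcal D_\varphi$ at radius $R_d$;
2. every student $g$ of size at most $d^a$ satisfies $\operatorname{Cert}_{V,d^a}(g)\le\frac12+d^{-a}$.

For any countable collection of verifiers, such as all those given by polynomial-time algorithms, one sequence of tasks suffices. For each $V$ in the collection and each $a$, both statements hold on all but finitely many of its members.

The ratio of the two radii is $c\,d^{\kappa-\varepsilon}$. Its exponent is optimal by the following form of randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019).

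**Proposition 4.8 (Matching Upper Bound).** Let $d\ge2$ and $2^{-d}\le R(d)\le2^d$. For an absolute constant $C$, there is a verifier for radius $R/(Cd^{\kappa}\sqrt{\log d})$ with the following property. Every teacher can be converted in polynomial time into a student that is certified at every point where the teacher is robust with radius $R$.

**Good and Bad Teachers.** For statements about efficient procedures, (A2) is not needed.

**Theorem 4.9 (Indistinguishable Teachers).** Assume (A1). There are two efficiently samplable distributions of formulas, Good and Bad, with the following properties.

1. Under Good, except with negligible probability, $f_\varphi$ has robust accuracy one at radius $R_d$.
2. Under Bad, every polynomial-size student has robust accuracy at most $1/2$ plus a negligible term at radius $r_d$.
3. Polynomial-size circuits distinguish Good from Bad with negligible advantage, even given $\varphi$, the teacher's weights and the sampler's code.
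4. In both cases, a polynomial-size attacker with this information fools the teacher within radius $R_d$ of a sample with negligible probability.
5. In both cases, any polynomial-size procedure that produces a student, and then a certificate for a fresh sample, convinces a verifier for radius $r_d$ with probability at most $1/2$ plus a negligible term.

Thus no efficiently computed teacher score predicts attainable robustness on all tasks. The success of a score such as that of Lee and Chung (2026) in predicting true robustness must depend on further properties of the data.

**Remark 4.10 (Need for the Assumptions).** For $p=\infty$ and a rational radius, robustness of a ReLU network is in $\mathsf{coNP}$. If (A2) fails, every teacher is therefore its own certified student, and Theorem 4.7 is false. Theorem 4.9 gives two samplable distributions that are statistically far apart and computationally indistinguishable, which implies one-way functions (Goldreich, 1990). We do not know whether (A1) can be removed from Theorem 4.7.

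### 4.3 Proof Sketch: Erasures That Encode a Witness

**Recognizing a Witness.** We hash every prefix of an assignment $w$ to a few of $N$ positions, and call the union of these positions its pattern. A set that omits a fixed fraction of the positions contains the hashes of fewer than $N$ prefixes. A search through those prefixes therefore finds every pattern in the set.

**Removing Negations.** Secret sharing requires a monotone circuit for this search. We store the current prefixes in hash tables, with separate wires for a bit and its negation. Collisions can create false positives but never false negatives, and some table has no collision. The conjunction over all tables is thus exact (Lemmas B.1 and B.2).

**Reaching the Optimal Exponent.** This circuit has size polynomial in $N$, which would give a poor exponent in $d$. Composing it with itself makes its size nearly linear in its number of inputs, while the patterns remain small (Lemma B.3).

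**Hiding the Label.** Each sample is a fresh sharing of its label according to the circuit. Commitments let the teacher discard corrupted shares. The teacher then recovers the label unless the discarded locations reveal a witness. Erasing the pattern of a witness hides the label from every efficient student (Appendix C).

**From Certificates to Refutations.** A student, together with certificates on a fixed test set, would be a short proof that $\varphi$ is unsatisfiable. By (A2), some unsatisfiable formulas have no such proof (Appendix D).

## 5 Conclusion

Under standard assumptions, the worst-case price of certified distillation is $d^{\max\{1/2,1/p\}}$, up to $d^{\varepsilon}$. On our tasks a linear classifier already attains nearly the largest certifiable radius, although a far more robust network is explicitly available. The tasks are constructed for this purpose, so the results do not determine the price on natural images. They show that any polynomial improvement over smoothing must use structure beyond the existence of an efficient robust teacher.

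## A Proof Preliminaries

### A.1 Standard Tools

**Fact A.1 (Håstad et al., 1999; Goldreich et al., 1986).** Under (A1) there are polynomial-time computable maps $G:\{0,1\}^n\to\{0,1\}^{3n}$ and $F_K:\{0,1\}^n\to\{0,1\}^n$, for $K\in\{0,1\}^n$, with the following properties. Polynomial-size circuits have negligible advantage in distinguishing $G$ of a uniform seed from a uniform string. They also have negligible advantage in distinguishing an oracle for $F_K$, with $K$ uniform, from a uniformly random function.

**Fact A.2 (Justesen, 1972, with padding).** There is an absolute constant $c_0\in(0,1)$ such that, for every large $m$, messages of $\lfloor c_0m\rfloor$ bits can be encoded in $\{\pm1\}^m$ and decoded from any $c_0m$ errors, in time polynomial in $m$.

We set $c=c_0/16$. Shorter messages are padded with zeros.

### A.2 Parameter Conditions

**Condition A.3.** Let $b$ be the absolute integer constant of Lemma B.2, and put $B=b+2$.

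- **(C1)** $L=\lceil 2B/\varepsilon\rceil$ and $k=L(n+3)$.
- **(C2)** $N$ is the least power of $4$ with $N\ge n^{6/\varepsilon}$, and $d=N^{L+B}$.
- **(C3)** $n$ is sufficiently large in terms of $\varepsilon$. In particular, $nk\le n^3\le N/2$.

The size estimate that defines $b$ uses only $n,k\le N$, so these choices are not circular. They give
$$n^{3L}N^B\le N^{L\varepsilon/2}\,N^{L\varepsilon/2}\le d^{\varepsilon}.\tag{1}$$

Call $H\subseteq[N]$ *sparse* if $|H|\le(1-1/L)N$. We identify sets with their indicator vectors.

### A.3 Properties of the Public Parameters

**Lemma A.4.** In time polynomial in $N$ one can sample a string $\rho\in\{0,1\}^{3n}$ and a circuit $\Gamma$ that assigns a nonempty set $\Gamma(u)\subseteq[N]$ of size at most $k$ to each binary string $u$ of length $1,\dots,n$. With probability at least $1-2^{1-n}$:

- **(P1)** for every sparse $H$, fewer than $N$ strings $u$ satisfy $\Gamma(u)\subseteq H$;
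- **(P2)** $G(\tau)\oplus G(\tau')\ne\rho$ for all $\tau,\tau'\in\{0,1\}^n$.

*Proof.* Let $\Gamma(u)=\{\gamma(u,1),\dots,\gamma(u,k)\}$, where the values of $\gamma$ are $kN$-wise independent and uniform in $[N]$. Such a $\gamma$ is obtained by evaluating a random polynomial of degree below $kN$ over $\mathbb F_{2^{2N}}$ and keeping $\log_2N$ bits.

Fix a sparse $H$ and $N$ distinct strings. All their $kN$ hash values lie in $H$ with probability at most $(1-1/L)^{kN}\le2^{-(n+3)N}$. There are at most $2^N$ choices of $H$ and $2^{(n+1)N}$ choices of strings. Hence (P1) fails with probability at most $2^{-N}$.

A uniform $\rho$ violates (P2) with probability at most $2^{2n}/2^{3n}$. ∎

The *pattern* of $w\in\{0,1\}^n$ is
$$P(w)=\bigcup_{i=1}^n\Gamma(w_1\cdots w_i).$$
By (C3), $|P(w)|\le n^3$ and $P(w)$ is sparse.

## B A Monotone Circuit That Recognizes Witnesses

A monotone circuit uses only AND and OR gates. Sizes count gates of fan-in two.

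### B.1 Searching a List without Negations

Fix a prime $q$ with $nN^2<q\le2nN^2$. For $u\in\{0,1\}^i$ with $1\le i\le n$ and for $t\in\mathbb F_q$, put $h_t(u)=\sum_{l}u_lt^l\in\mathbb F_q$. The *table* of a set $U\subseteq\{0,1\}^i$ is the Boolean array
$$T(U)_{t,\alpha,l,\beta}=\mathbf 1\big[\exists u\in U:\ h_t(u)=\alpha,\ u_l=\beta\big],$$
indexed by $t,\alpha\in\mathbb F_q$, $l\in[i]$ and $\beta\in\{0,1\}$.

**Lemma B.1 (Monotone Search).** Let $C(u,H)$ be an AND/OR circuit whose inputs are constants, the literals $u_l$ and $\neg u_l$, and the unnegated variables $H_v$. One can construct a monotone circuit $C^{\exists}$ of size $O(q^2(|C|+1))$ such that
$$C^{\exists}(T(U),H)=\bigvee_{u\in U}C(u,H)$$
for every $H$ and every $U\subseteq\{0,1\}^i$ with $|U|\le N$.

*Proof.* Obtain $C_{t,\alpha}$ from $C$ by replacing $u_l$ with $T_{t,\alpha,l,1}$ and $\neg u_l$ with $T_{t,\alpha,l,0}$. Define
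$$C^{\exists}=\bigwedge_{t}\ \bigvee_{\alpha}\Big[(T_{t,\alpha,1,0}\vee T_{t,\alpha,1,1})\wedge C_{t,\alpha}\Big].$$

Suppose $C(u,H)=1$ for some $u\in U$. For each $t$, take $\alpha=h_t(u)$. Every true literal of $u$ is replaced by a true table entry. By monotonicity the bracket equals $1$, so $C^{\exists}=1$.

Suppose instead that $C(u,H)=0$ for all $u\in U$. Two distinct strings collide under $h_t$ for at most $n$ values of $t$. Since $n\binom N2<q$, some $h_t$ is injective on $U$. Fix this $t$. If no string of $U$ hashes to $\alpha$, the first factor in the bracket is $0$. Otherwise exactly one string $u$ does, the table entries equal its literals, and $C_{t,\alpha}=C(u,H)=0$. Hence $C^{\exists}=0$. ∎

### B.2 The Basic Circuit

**Lemma B.2 (Witness Recognition).** There is an absolute constant $b$ such that, given $\varphi$, one can construct in polynomial time a monotone circuit $M$ with $N$ inputs, no constants and at most $N^b$ gates, satisfying
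$$M(H)=1\iff\exists w:\ \varphi(w)=1\ \text{ and }\ P(w)\subseteq H\tag{2}$$
for every sparse $H$. Given a sparse $H$ with $M(H)=1$, such a $w$ can be found in polynomial time.

*Proof.* For sparse $H$, let
$$U_i=\{u\in\{0,1\}^i:\ \Gamma(u_1\cdots u_l)\subseteq H\text{ for all }l\le i\}.$$
By (P1), $|U_i|<N$. We compute the tables $T(U_i)$ in order.

For each table index $\nu$,
$$T(U_1)_\nu=\bigvee_{\beta\in\{0,1\}}\Big[T(\{\beta\})_\nu\wedge\bigwedge_{v\in\Gamma(\beta)}H_v\Big],$$
which is monotone in $H$. For $1\le i<n$ we have $T(U_{i+1})_\nu=\bigvee_{u\in U_i}C_\nu(u,H)$, where
$$C_\nu(u,H)=\bigvee_{\beta\in\{0,1\}}\Big[T(\{u\beta\})_\nu\wedge\bigwedge_{v\in[N]}\big(\mathbf 1[v\notin\Gamma(u\beta)]\vee H_v\big)\Big].$$
The predicates $T(\{u\beta\})_\nu$ and $\mathbf 1[v\notin\Gamma(u\beta)]$ do not involve $H$ and have circuits of size $N^{O(1)}$. De Morgan's laws move their negations to the bits of $u$, at most doubling the size. Lemma B.1 therefore computes $T(U_{i+1})$ monotonically from $T(U_i)$ and $H$.

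A last application of Lemma B.1, to $\varphi$ with its negations moved to the inputs, computes $\bigvee_{w\in U_n}\varphi(w)$. This proves (2). There are $n$ tables with at most $2nq^2$ entries each, so the size is $N^{O(1)}$ with an absolute exponent.

Take the OR of this circuit with $\bigwedge_vH_v$, which changes nothing on sparse inputs. The result is $0$ on $\emptyset$ and $1$ on $[N]$, so all constants can be eliminated.

To find $w$, list $U_1,\dots,U_n$ by extending and testing prefixes, and evaluate $\varphi$ on $U_n$. ∎

### B.3 Amplification

Place a copy of $M$ at each internal node of the complete $N$-ary tree of depth $L$. The resulting circuit $\mathcal M$ has inputs indexed by $[N]^L$ and at most $N^{L+b}$ gates.

**Lemma B.3 (Amplified Gap).**

1. If $\varphi(w)=1$, then $\mathcal M(P(w)^L)=1$.
2. If $|H|\le N^L/4$ and $\mathcal M(H)=1$, then a satisfying assignment can be computed from $H$ in polynomial time.

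*Proof.* By (2), $M(P(w))=1$. The first claim follows by monotonicity and induction on the depth.

For the second, suppose that every accepting copy of $M$ has more than $(1-1/L)N$ inputs equal to $1$. Starting from the accepting root, induction gives
$$|H|>(1-1/L)^LN^L\ge N^L/4,$$
since $L\ge2$. This is a contradiction. Some copy therefore accepts a sparse input. Find it by evaluating $\mathcal M$, and apply Lemma B.2. ∎

## C The Dichotomy of Robust Learnability

### C.1 Data Generating Process

A *wire* is an input or a gate of $\mathcal M$. We encode $0$ and the pairs $(e,1),(e,2)$, for gates $e$, as distinct $n$-bit strings. Each sample uses fresh randomness and is generated as follows.

1. Draw $y$ uniformly, and draw an independent uniform key $K_e\in\{0,1\}^n$ for every wire $e$.

2. For an AND gate $e$ with inputs $e_1,e_2$, publish the two ciphertexts
$$K_e\oplus F_{K_{e_1}}(e,1),\qquad K_e\oplus F_{K_{e_2}}(e,2).$$
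For an OR gate, publish the single ciphertext
$$K_e\oplus F_{K_{e_1}}(e,1)\oplus F_{K_{e_2}}(e,2).$$

3. Publish the bit $(1+y)/2$ XORed with the first bit of $F_{K_{\rm out}}(0)$, where "out" is the output wire.

4. For each input $v$ and each $l\in[n]$, draw a uniform seed $\tau_{v,l}\in\{0,1\}^n$. Publish the commitment $G(\tau_{v,l})\oplus K_{v,l}\,\rho$ of Naor (1991), where $K_{v,l}$ is bit $l$ of $K_v$. The *share* of $v$ is $(K_v,\tau_{v,1},\dots,\tau_{v,n})$.

5. Form $s\in\{\pm1\}^d$ using Fact A.2. Its first coordinate is $y$. The next $d/2-1$ coordinates encode everything published. The rest consist of $N^L$ blocks of length $N^B/2$, each encoding one share.

6. Output $(x,y)$ with $x=Qs$. Here $Q=I$ if $p<2$, and $Q$ is the normalized Sylvester–Hadamard matrix if $p\ge2$.

The published data have at most $2nN^{L+b}+3n^2N^L+1\le N^{L+b+1}$ bits, and a share has $n+n^2$ bits. Both fit in their blocks for large $n$.

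The matrix $Q$ is symmetric and orthogonal. It is rational because $d$ is a power of $4$. We have $(Qx)_1=y$, and the first row of $Q$ has norm $d^{\kappa-1/p}$ in the norm dual to $\ell_p$. This proves the claim about the linear classifier in Theorem 4.6.

### C.2 Robustness of the Teacher

**Lemma C.1 (Decoding).** There is a polynomial-size Boolean circuit $\mathrm{Dec}$, computable from $\varphi$ in polynomial time, with the following property. If $s'\in\{\pm1\}^d$ differs from a sampled $s$ in at most $c_0d/8$ coordinates, then either $\mathrm{Dec}(s')=y$, or a satisfying assignment can be computed from $s'$ in polynomial time.

*Proof.* The circuit first decodes all blocks. The published data are recovered exactly, since $c_0d/8\le c_0(d/2-1)$. A share is decoded incorrectly only if its block has more than $c_0N^B/2$ errors. This happens for at most $N^L/4$ shares.

The circuit next checks each decoded share against its commitments. Let $H$ be the set of rejected inputs. Correct shares pass, so $|H|\le N^L/4$. By (P2), any share that passes contains the true key.

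The circuit can now recover the key of every wire whose value on $H$ is $0$. For inputs, these are the accepted shares. An AND gate with value $0$ has an input with value $0$, whose key opens one of the two ciphertexts. An OR gate with value $0$ has both inputs equal to $0$, and their keys open its ciphertext.

If $\mathcal M(H)=0$, the circuit obtains $K_{\rm out}$ and outputs $y$. Otherwise Lemma B.3 gives a satisfying assignment. ∎

**Lemma C.2 (ReLU Implementation).** One can construct in polynomial time a ReLU network $f_\varphi$ such that, for every sample and every $z$ with $\|z-x\|_p\le R_d$, either $f_\varphi(z)=y$ or $\varphi$ is satisfiable. If $f_\varphi(z)\ne y$ and $z$ is rational, a satisfying assignment can be computed in polynomial time.

*Proof.* Put $\zeta=Qz$. We first count the coordinates with $|\zeta_i-s_i|\ge1/2$. If $p<2$, there are at most $(2c)^pd$. If $p\ge2$, then $\|\zeta-s\|_2\le d^{1/2-1/p}R_d=c\sqrt d$, so there are at most $4c^2d$. Both bounds are at most $2cd=c_0d/8$.

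Write $\operatorname{clip}$ for truncation to $[-1,1]$. Divide $(-1/2,1/2)$ into $4d$ equal open intervals with midpoints $\theta_1,\dots,\theta_{4d}$, and set
$$s^{(m)}_i=\operatorname{clip}\big(8d(\zeta_i-\theta_m)\big).$$
Replace AND, OR and NOT in $\mathrm{Dec}$ by minimum, maximum and negation. This gives a ReLU network $\widetilde{\mathrm{Dec}}:[-1,1]^d\to[-1,1]$ that agrees with $\mathrm{Dec}$ on $\{\pm1\}^d$. Define
$$f_\varphi(z)=\operatorname{clip}\Big(\frac1{2d}\sum_{m=1}^{4d}\widetilde{\mathrm{Dec}}(s^{(m)})\Big).$$

At least $3d$ of the intervals contain no coordinate of $\zeta$. For each such $m$, the vector $s^{(m)}$ lies in $\{\pm1\}^d$ and agrees with $s$ wherever $|\zeta_i-s_i|<1/2$. Lemma C.1 thus applies to it.

If all these vectors decode to $y$, then $y$ times the sum is at least $3d-d$, and $f_\varphi(z)=y$. Otherwise one of them yields a satisfying assignment. ∎

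This proves part 1 and the final statement of Theorem 4.6.

### C.3 Failure of Every Student

Let $\varphi(w)=1$ and $H=P(w)^L$. Let $J$ consist of the first coordinate and the blocks of the shares in $H$. By (1),
$$|J|\le1+n^{3L}N^B/2\le d^{\varepsilon}.$$
Let $Z_J$ set the coordinates in $J$ to zero, and define $A_w=QZ_JQ$.

If $p<2$, then $\|A_wx-x\|_p=|J|^{1/p}\le d^\varepsilon=r_d$. If $p\ge2$, the entries of $Q$ have magnitude $d^{-1/2}$, so
$$\|A_wx-x\|_p\le d^{1/p}\,\|A_wx-x\|_\infty\le d^{1/p-1/2}|J|\le r_d .$$

**Lemma C.3 (Label Hiding).** For every constant $a'$ and all sufficiently large $n$, uniformly over $\varphi$ and $w$, no randomized circuit of size $d^{a'}$ predicts $y$ from $A_wx$ with probability greater than $1/2+d^{-a'}$.

*Proof.* The vector $A_wx$ is efficiently computable from the published data and the shares outside $H$. Call these the *view*. We change its distribution in polynomially many steps.

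First, replace the commitments of the inputs in $H$ by uniform strings, one at a time. Their seeds occur nowhere else in the view, so the security of $G$ bounds the effect of each replacement.

Call a wire *lost* if its value on $H$ is $1$. Process the lost wires in topological order, replacing $F_{K_e}$ by an independent random function at each step. We claim that when $e$ is processed, the view can be sampled using only oracle access to $F_{K_e}$, together with the other keys.

- If $e$ is an input, its share is absent and its commitments are already uniform.
- If $e$ is an AND gate, both of its inputs are lost and have been processed. Each ciphertext of $K_e$ is masked by a random function value used nowhere else.
- If $e$ is an OR gate, at least one input is lost and has been processed. Its ciphertext is masked in the same way.

In the last two cases, the ciphertexts of $K_e$ can be sampled as independent uniform strings. This proves the claim, so the security of $F$ bounds the effect of the step.

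By Lemma B.3, the output wire is lost. In the final distribution the label is therefore masked by an independent uniform bit, and every predictor succeeds with probability $1/2$.

Suppose the advantage exceeded $d^{-a'}$ for infinitely many $n$. Then for each such $n$ some step would have inverse-polynomial advantage. Hard-wiring $\varphi$, $w$, the public parameters and that step gives polynomial-size circuits contradicting Fact A.1. ∎

*Proof of Theorem 4.6, part 2.* The vector $A_wx$ has polynomial bit length, so on these inputs a student of size $d^a$ is a polynomial-size randomized circuit. Lemma C.3 gives the first inequality.

For the second, let $\hat g$ be the majority of $O(n)$ independent runs of $g$. If $g$ is robust at $(x,y)$ with radius $r_d$, then $\hat g(A_wx)=y$ with probability at least $1-2^{-n}$. Hence
$$\operatorname{Rob}_{r_d}(g)\le\Pr[\hat g(A_wx)=y]+2^{-n}.$$
Apply Lemma C.3 to $\hat g$ with a sufficiently large $a'$. ∎

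## D The Limits of Certified Distillation

### D.1 Robust Teachers without Certifiable Students

*Proof of Theorem 4.7.* Statement 1 holds for every sufficiently long unsatisfiable formula. Suppose statement 2 holds for only finitely many of them. Put $\eta=d^{-a}$. For all large $n$ and all formulas $\varphi$ of length $n$, we then have:

- if $\varphi$ is unsatisfiable, some student of size at most $d^a$ has $\operatorname{Cert}_{V,d^a}(g)>1/2+\eta$;
- if $\varphi$ is satisfiable, every such student has $\operatorname{Cert}_{V,d^a}(g)\le\operatorname{Rob}_{r_d}(g)\le1/2+\eta/2$.

The second item uses the soundness of $V$ and Theorem 4.6 with exponent $a+1$.

Pad the samplers so that the number of coins depends only on $n$. Draw
$$m=\lceil32\eta^{-2}(n+d^a+3)\rceil$$
independent coin strings. For each $\varphi$, they determine $m$ independent samples of $\mathcal D_\varphi$.

Fix a pair $(\varphi,g)$. By Hoeffding's inequality, the fraction of these samples that have a certificate of length at most $d^a$ differs from $\operatorname{Cert}_{V,d^a}(g)$ by more than $\eta/8$ with probability at most $2e^{-m\eta^2/32}$. There are at most $2^{n+d^a+1}$ pairs. Some choice of the coin strings therefore works for all pairs at once. Fix it as advice, together with the public parameters and the circuits of $V$.

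Consider the following nondeterministic procedure. Given $\varphi$, compute the $m$ samples, guess a student and $m$ certificates, each of length at most $d^a$, and accept if $V$ accepts at least $(1/2+3\eta/4)m$ of them.

If $\varphi$ is unsatisfiable, some guess attains a fraction above $1/2+7\eta/8$. If it is satisfiable, no guess exceeds $1/2+5\eta/8$. Unsatisfiability is thus in $\mathsf{NP/poly}$, contradicting (A2).

For the last assertion, enumerate the verifiers as $V_1,V_2,\dots$. Let $W_i$ accept the certificate $(l,\pi)$ when $l\le i$ and $V_l$ accepts $\pi$. This is again a verifier. Apply the first part to $W_i$ with exponent $i+1$. Choose $\varphi_i$ longer than $\varphi_{i-1}$, and long enough that $|\pi|\le d^i$ implies $|(l,\pi)|\le d^{i+1}$. Both statements then hold for $V_l$ and $a$ on $\varphi_i$ whenever $i\ge\max\{l,a\}$. ∎

### D.2 The Matching Upper Bound

*Proof of Proposition 4.8.* Let $\xi\sim\mathcal N(0,I_d)$. Choose an absolute constant $C_1$ such that $\|\xi\|_\infty+1/2\le C_1\sqrt{\log d}$ with probability at least $0.99$. Let $\sigma$ be the largest power of $2$ not exceeding $R/(C_1d^{1/p}\sqrt{\log d})$.

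On input $z$, the student rounds $z+\sigma\xi$ to the grid $\sigma\mathbb Z^d$ and returns the sign of the teacher there. The rounded coordinates are independent, with probabilities given by the Gaussian distribution function. Their joint law can therefore be sampled in polynomial time to total variation error $0.01$.

If the teacher is robust at $(x,y)$ with radius $R$, then $\Pr[g(x)=y]\ge0.98$. The verifier checks that $g$ has the stated form. By sampling, it accepts if this probability is at least $0.98$ and rejects if it is below $0.9$. After amplification, one choice of coins is correct for all inputs of a given length.

It remains to prove soundness. If $\|z-x\|_2\le\sigma/4$, Pinsker's inequality bounds the total variation distance between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(z,\sigma^2I)$ by $1/8$. Acceptance thus implies
$$\Pr[g(z)=y]\ge0.9-0.125-0.02>2/3 .$$
This Euclidean ball contains the $\ell_p$ ball of radius $(\sigma/4)d^{1/p-\kappa}\ge R/(8C_1d^{\kappa}\sqrt{\log d})$. ∎

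### D.3 Indistinguishable Teachers

*Proof of Theorem 4.9.* For $v\in\{0,1\}^{3\lambda}$, let $\varphi_v$ test whether $G(\tau)=v$, where $\tau\in\{0,1\}^\lambda$. Pad these formulas to a common length $n$, with $\lambda\le n\le\lambda^{O(1)}$. Under Good, $v$ is uniform. Under Bad, $v=G(\tau)$ for a uniform $\tau$.

A uniform $v$ has a preimage with probability at most $2^{-2\lambda}$, while under Bad it always has one. Parts 1 and 2 follow from Theorem 4.6.

The formula, teacher and sampler are computable from $v$ in polynomial time, so part 3 follows from the security of $G$.

By Lemma C.2, a successful attack on the teacher yields a preimage of $v$. Under Good this has probability at most $2^{-2\lambda}$. Finding a preimage is an efficiently testable event, so by part 3 its probability is also negligible under Bad. This proves part 4.

Under Bad, soundness and part 2 bound the acceptance probability in part 5 by $1/2$ plus a negligible term. The whole experiment, including training, sampling, proving and verifying, is a polynomial-size computation on $v$. By part 3, the same bound holds under Good. ∎
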